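# Agnostic Learning of Bounded Fan-in Networks Without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that two layer threshold networks with fixed fan-in $d$ can be learned agnostically in much less time than it takes to list their possible hidden units. Let $n$ be the input dimension, let $B$ bound the labels and the sum of the magnitudes of the output weights, and let $q$ be of order $B^2/\epsilon$, where $\epsilon$ is the excess quadratic loss. Existing algorithms examine about $(nq)^d$ hidden units. Ours takes time $q^8\,(n^d+(nq)^{d/2})$ up to logarithmic factors, for arbitrary real inputs, input weights and distributions. When $q\le n$, the exponent of $1/\epsilon$ is therefore independent of the fan-in. When $q\ge n$, the exponents of both $n$ and $1/\epsilon$ are halved, up to an additive constant, and they match a lower bound for statistical query algorithms. The learner is improper: it outputs a two layer network whose hidden units are shallow decision trees, each reading $d$ inputs.

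**Index Terms** - Agnostic learning, bounded fan-in neural networks, polynomial partitioning, iterative approximation, statistical queries.

## 1 Introduction

The statistical and computational results on two layer networks point in opposite directions. If the output weights have bounded sum, then a few greedily chosen hidden units suffice for approximation [16, 5], and a modest sample suffices for estimation. Fitting even a three node network, however, is NP-hard when the units may read all the inputs [8].

Lee, Bartlett and Williamson [18] showed that bounding the fan-in by a constant $d$ gives polynomial time agnostic learning with the quadratic loss. Their algorithm performs $O(q)$ greedy steps, where $q$ is of order $B^2/\epsilon$. Each step examines every dichotomy of the sample that a hidden unit can produce. Auer, Kwek, Maass and Warmuth [4] treated the same architecture with other output gates and in the on-line setting.

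For $d\ge2$, the search can be accelerated by the algorithm of Matheny and Phillips [20]. Given $m$ points in $\mathbb R^d$, it finds a halfspace with discrepancy within $1/q$ of the maximum in time $O(m+q^d\log^4q)$. Applying it to every set of $d$ inputs in every step gives time about $n^dq^{d+1}$. This is the best bound we can assemble from the literature. It is close to the limit of exhaustive search, since about $(nq)^d$ hidden units can be distinguished at accuracy $1/q$.

Faster methods are known in other settings. Valiant [22] treats noisy parities and juntas on the Boolean cube. Alman, Patel and Servedio [3] learn functions of a few halfspaces from noiseless labels, and Esfandiari and Hajiaghayi [11] learn compositions of halfspaces agnostically on the cube. The last two results give time subexponential in $n$. None of the three improves the bound above for real inputs and fixed fan-in.

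In this paper we avoid the exhaustive search, with no further assumption on the distribution or on the competing networks. The running times compare as follows, omitting logarithms and constants that depend on $d$.

| Method | Time | Time when $q=n$ |
|---|---|---|
| Lee, Bartlett and Williamson [18] | $n^{2d}q^{4d+5}$ | $n^{6d+5}$ |
| Greedy steps using [20] | $n^dq^{d+1}$ | $n^{2d+1}$ |
| Theorem 1 | $q^8\,(n^d+(nq)^{d/2})$ | $n^{d+8}$ |

The last row improves on the first for every $d$. It improves on the second for $d\ge8$ when $q\le n$, and for $d\ge15$ in all cases. Unlike [18], we output a hypothesis from a larger class, and the degree of the polynomial bounding our sample size depends on $d$.

The proof uses two constructions. The first shares work among the $\binom nd$ sets of inputs. For each set we partition the input space into about $r^d$ cells, so that a hyperplane cuts cells of total probability about $1/r$. Obtaining examples from one such cell takes about $r^d$ draws, which suggests a total cost of $(nr)^d$. We nest the partitions along the prefixes of the sets, and the cost falls to about $n^d+r^d$.

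The second construction shares work among the cells. Inside a cut cell, a hidden unit need only be approximated to relative accuracy $1/s$, where $rs=q$. Searching each cell separately would again cost $r^ds^d=q^d$. We divide the weight space into about $s^d$ regions, so that each region leaves only about $q$ candidates in almost every cell. A good region can be recognized from a few cells, and only that region is then fitted on all of them.

Our geometric tool is polynomial partitioning, due to Guth and Katz [13] for points and to Guth [12] for flats. Its recursive use with constant degree comes from [2], and its computation from constant size samples from [1]. Pairing partitions of inputs and weights at complementary scales is the idea behind butterfly algorithms for oscillatory kernels [9]. Finding part of a parameter and tabulating the remaining dependence also appears in agnostic parity learning [17]. To our knowledge, the two constructions themselves are new.

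Section 2 states the results, and Section 3 gives the greedy approximation bound we need. Section 4 builds a dictionary of hidden units from a sample, and Section 5 shows how to search it. Section 6 completes the proofs.

## 2 Learning Model and Statement of Result

The learner receives independent observations $(x,y)$ from an arbitrary distribution on $\mathbb R^n\times[-B,B]$. The loss of a function $h$ is $\mathcal L(h)=\mathbf E(y-h(x))^2$. Let $\sigma(z)=1$ for $z>0$, and $\sigma(z)=0$ otherwise.

**Definition 1.** A *threshold unit* is a function $\sigma(v\cdot x+v_0)$ in which $v$ has at most $d$ nonzero coordinates. The class $\mathcal N_B$ consists of all finite sums $\sum_iw_ih_i$ of threshold units with $\sum_i|w_i|\le B$. We write $opt=\inf_{f\in\mathcal N_B}\mathcal L(f)$.

As in [18], arithmetic operations and comparisons on real numbers have unit cost. So does drawing a uniform random number from $[0,1]$. Throughout, $d$ is fixed, $n\ge d$, and implied constants may depend on $d$.

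**Theorem 1.** *Let $0<\epsilon\le B^2$, $0<\delta<1$ and $q=\lceil41B^2/\epsilon\rceil$. There is an algorithm that, for every distribution, halts in time*

$$O\!\left(q^8\left(n^d+(nq)^{d/2}\right)\log(2n)\log^2(2/\delta)\right)$$

*and with probability at least $1-\delta$ outputs $h$ with $\mathcal L(h)\le opt+\epsilon$. It draws*

$$O\!\left(q^5\left(\min\{q,\sqrt{nq}\}^{d}+\log n\right)\log(2/\delta)\right)$$

*observations. The output has the form $h=\sum_{j=1}^qw_jg_j$ with $\sum_j|w_j|\le B$. Each $g_j$ takes values in $\{-1,0,1\}$, depends on at most $d$ inputs, and can be evaluated in $O(\log q)$ steps.*

A statistical query of tolerance $\tau$ specifies a function of $(x,y)$ with values in $[-1,1]$, and receives its expectation to within $\tau$. The next result, proved by the usual orthogonality argument [7, 21], explains the term $(nq)^{d/2}$.

**Theorem 2.** *Let $B=1$ and $\epsilon\le1/(20d)$. Suppose that an algorithm makes $m$ statistical queries of tolerance $\tau$ and, for every distribution, outputs with probability at least $1/2$ a function of loss at most $opt+\epsilon$. Then*

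$$\frac m{\tau^2}\ \ge\ \binom nd\left\lfloor\frac1{20d\epsilon}\right\rfloor^d-\frac1\epsilon .$$

*In particular, $\max\{m,\tau^{-2}\}=\Omega((n/\epsilon)^{d/2})$ for $d\ge2$ and sufficiently small $\epsilon$.*

By rescaling, we assume $B=1$ from now on.

## 3 Iterative Approximation

We use a standard form of the greedy scheme of [16, 5, 18], in which each step need only be accurate in expectation (see also [15]). Write $\langle\psi,g\rangle=\mathbf E[\psi(x,y)g(x)]$, and write $\mathrm{co}$ for the convex hull.

**Lemma 1.** *Let $\mathcal G$ be a finite set of functions with values in $[-1,1]$. Put $F_0=0$ and $F_j=(1-\gamma_j)F_{j-1}+\gamma_jg_j$, where $\gamma_j=2/(j+1)$. Suppose that $g_j\in\mathcal G$ is random and, conditionally on the past,*

$$\mathbf E\langle y-F_{j-1},g_j\rangle\ge\max_{g\in\mathcal G}\langle y-F_{j-1},g\rangle-\eta .$$

*Then $\mathbf E\mathcal L(F_k)\le\mathcal L(f)+2\eta+16/(k+1)$ for all $f\in\mathrm{co}(\mathcal G)$ and $k\ge1$.*

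**Proof.** Expanding squares gives

$$\mathcal L(F_j)\le\mathcal L(F_{j-1})-2\gamma_j\langle y-F_{j-1},g_j-F_{j-1}\rangle+4\gamma_j^2$$

and $\mathcal L(F_{j-1})-\mathcal L(f)\le2\langle y-F_{j-1},f-F_{j-1}\rangle$. Hence $e_j=\mathbf E\mathcal L(F_j)-\mathcal L(f)-2\eta$ satisfies $e_j\le(1-\gamma_j)e_{j-1}+4\gamma_j^2$. Thus $e_1\le4$, and by induction

$$e_j\le\frac{16}{j+1}\left(\frac{j-1}j+\frac1{j+1}\right)\le\frac{16}{j+1}.\qquad\square$$

## 4 Partitions and Sample Complexity

This section constructs a random dictionary $\mathcal G$ that approximates every threshold unit. The construction does not use the labels.

### 4.1 Geometric preliminaries

We remove degeneracies by a symbolic perturbation, in the spirit of [10]. Let $R$ be the real closure of $\mathbb R(\xi)$, where $\xi$ is a positive infinitesimal. Replace each input $x$ by $x+\xi u$, with $u$ drawn independently and uniformly from $[0,1]^n$. Until Section 6, a *point* is such a perturbed input, and $\mu$ is its distribution. The zero set of a nonzero polynomial over $R$ has $\mu$-measure zero. The Appendix justifies this, and shows that each geometric test below costs $O(1)$ real operations.

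A *support* is a sequence $S=(i_1<\dots<i_d)$ of input indices. For $a\in R^d$ and a set $I$ of points, put

$$\phi_a(x)=x_{i_d}-a_0-\sum_{j=1}^{d-1}a_jx_{i_j},\qquad \pi(I)=\{a:\phi_a(x)=0\text{ for all }x\in I\}.$$

For sets of sample points, almost surely, $\pi(I)$ is a flat of codimension $|I|$ if $|I|\le d$, and is empty otherwise. It follows that distinct sets of size at most $d$ give distinct flats.

**Lemma 2.** *Let $h$ be a threshold unit on the inputs in $S$. There are a nonempty open set $\Omega_h\subseteq R^d$ and a choice of sign such that $\phi_a(x+\xi u)\ne0$ and $h(x)=\sigma(\pm\phi_a(x+\xi u))$ for all $a\in\Omega_h$, $x\in\mathbb R^n$ and $u\in[0,1]^n$.*

**Proof.** The quantity $v\cdot(x+\xi u)+v_0-\xi(1+\|v\|_1)$ is at least $\xi$ if $h(x)=1$, and at most $-\xi$ otherwise. Changing its $d+1$ coefficients by less than $\xi^2$ changes it by less than $\xi$. Fix the coefficient of the last input at a nonzero value in this range, divide by it, and let the other coefficients vary. $\square$

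We therefore regard threshold units as functions of points.

A *component* of a polynomial $P$ is a semialgebraically connected component of $\{P\ne0\}$. There is an integer $c=c(d)\ge2$ such that the following hold for every integer $t\ge1$, in spaces of dimension at most $d$.

**(F1)** A flat of dimension $j$ meets at most $ct^j$ components of a polynomial of degree at most $dt$ (Warren [24]). The flat may be the whole space.

**(F2)** For every finite set $\Gamma$ of flats of codimension $i\ge1$, there is a nonzero polynomial of degree at most $t$, each of whose components meets at most $(c/2)t^{-i}|\Gamma|$ of the flats (Guth [12, Theorem 0.3]).

Both facts pass from $\mathbb R$ to $R$ by the transfer principle [6]. We take $t\ge c^2+2$ to be a constant, fixed in Section 6. Let *CUT* be a deterministic routine that returns a polynomial as in (F2) when given at most $m_0$ flats, where $m_0$ is the constant in the next lemma. On the empty set it returns $1$.

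**Lemma 3.** *There is $m_0=m_0(d,t)$ with the following property. Draw $m_0$ flats of codimension $i$, either independently from a distribution without atoms, or uniformly without replacement from a finite set. With probability at least $1-t^{-d}$, each component of the polynomial returned by CUT meets a random flat from the same source with probability at most $ct^{-i}$.*

**Proof.** Let $O$ range over the components of polynomials of degree at most $t$. The sets of flats meeting $O$ are semialgebraic sets of bounded complexity, so they form a class of bounded VC dimension. By [23], a sample of constant size estimates all their probabilities to within $t^{-d}$, with the stated confidence. Add this error to the bound in (F2). $\square$

We now fix the parameters. Put

$$s=\max\{1,\sqrt{q/n}\},\qquad r=q/s,\qquad W=(ns)^d=\max\{n^d,(nq)^{d/2}\}.$$

Then $1\le r,s\le q$ and $r\le ns$, so

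$$n^jr^{d-j}\le W\qquad(0\le j\le d).\tag{1}$$

Let $D=\lceil\log_tr\rceil$, $D'=\lceil\log_ts\rceil$ and

$$\lambda=(c^2+2)^{D+D'}=O\!\left(q^{\log_t(c^2+2)}\right).\tag{2}$$

In particular $\lambda=O(q)$. We write $\tilde O(X)$ for a bound $C\lambda^\kappa(\log q)^CX$, where $C$ depends on $d$ and $t$, but $\kappa$ depends only on $d$. The sample sizes are

$$p=\lceil C_1\lambda s\log q\rceil,\quad K=\lceil C_2q\log^2q\rceil,\quad Q=\lceil C_3\lambda^2q^2\log q\rceil,\quad M_\ell=Qt^{d\ell}.$$

The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order. In particular, $Q\ge\max\{m_0t^d,\,m_0t^D,\,\lambda pq\}$.

We will also use the following bound for a binomial variable $Z$ with parameters $M$ and $\theta>0$:

$$\Pr(Z<i)\le i\,\mathbf E\frac1{Z+1}\le\frac i{M\theta}\qquad(i=1,2,\dots).\tag{3}$$

### 4.2 Nested partitions of the input space

Draw independent lists $T_0,\dots,T_D$, where $T_\ell$ consists of $M_\ell$ points. For each increasing sequence $J$ of at most $d$ input indices and each $\ell\le D$, we define a partition $\mathcal P_{J,\ell}$ into *cells*. It depends only on the inputs in $J$ and is determined by $T_0,\dots,T_{\ell-1}$. If $J$ is empty or $\ell=0$, there is one cell.

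For nonempty $J$, let $J^-$ be $J$ without its last entry. For $\ell<D$, give each cell $\Delta\in\mathcal P_{J,\ell}$ a polynomial $P_\Delta$ in the inputs in $J$. It is obtained by applying *CUT* to the projections of the first $m_0$ points of $T_\ell$ in $\Delta$. If there are fewer such points, put $P_\Delta=1$. Two points lie in the same cell of $\mathcal P_{J,\ell+1}$ when

1. they lie in the same cell $\Delta$ of $\mathcal P_{J,\ell}$,
2. their projections lie in the same component of $P_\Delta$, and
3. they lie in the same cell of $\mathcal P_{J^-,\ell+1}$.

The null set of points on which a relevant polynomial vanishes belongs to no cell. Let $\Delta_{J,\ell}(x)$ be the cell containing $x$. For a support $S$, abbreviate $\mathcal P_S=\mathcal P_{S,D}$ and $\Delta_S(x)=\Delta_{S,D}(x)$.

Condition 3 is what allows different supports to share work. Part (a) below shows that imposing it costs only a constant factor in the number of cells at each level.

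**Lemma 4.** *Let $J$ have length $j$, and let $\ell\le D$.*

*(a) $|\mathcal P_{J,\ell}|\le(ct^j)^\ell\le\lambda t^{j\ell}$.*

*(b) For an independent random point $x$, $\ \mathbf E\,\mu(\Delta_{J,\ell}(x))\le\lambda t^{-j\ell}$.*

*(c) For a fixed threshold unit $h$ on $S$, the cells of $\mathcal P_S$ on which $h$ is not constant have expected total measure at most $\lambda/r$.*

**Proof.** The case $j=0$ is trivial, so let $j\ge1$.

(a) Let $\Delta_1\supseteq\dots\supseteq\Delta_j=\Delta$ be the cells of depth $\ell$ that contain $\Delta$, one for each nonempty prefix of $J$. Applying condition 3 repeatedly, we see that two points of $\Delta$ stay together at depth $\ell+1$ if they lie in the same component of each $P_{\Delta_i}$. This holds if they lie in the same component of $P_{\Delta_1}\cdots P_{\Delta_j}$. By (F1), $\Delta$ has at most $ct^j$ children.

(b) Condition on $T_0,\dots,T_{\ell-1}$. Call a cell $\Delta\in\mathcal P_{J,\ell}$ of positive measure *well split* if each component of $P_\Delta$ contains at most a fraction $ct^{-j}$ of its measure. Given that they exist, the first $m_0$ points of $T_\ell$ in $\Delta$ are independent draws from $\mu$ conditioned on $\Delta$. By Lemma 3 and (3), the probability that $\Delta$ is not well split is at most

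$$t^{-d}+\frac{m_0}{M_\ell\,\mu(\Delta)}.\tag{4}$$

The quantity to be bounded is $\alpha_\ell=\mathbf E\sum_{\Delta\in\mathcal P_{J,\ell}}\mu(\Delta)^2$. By (4) and $Q\ge m_0t^d$,

$$\alpha_{\ell+1}\le(ct^{-j}+t^{-d})\alpha_\ell+\frac{m_0}{M_\ell}\le(c+1)t^{-j}\alpha_\ell+t^{-j(\ell+1)}.$$

Since $\alpha_0=1$, induction gives $\alpha_\ell\le(c+2)^\ell t^{-j\ell}$.

(c) Fix $a\in\Omega_h$. If $h$ is not constant on a child of $\Delta$, then that child lies in a component of $P_\Delta$ meeting the hyperplane $\phi_a=0$. By (F1) there are at most $ct^{d-1}$ such components. If $\Delta$ is well split, they contain at most a fraction $c^2/t$ of its measure.

Let $\beta_\ell$ be the expected total measure of the cells of depth $\ell$ on which $h$ is not constant. By (4), part (a) and $Q\ge m_0t^D$,

$$\beta_{\ell+1}\le\left(\frac{c^2}t+t^{-d}\right)\beta_\ell+(ct^d)^\ell\frac{m_0}{M_\ell}\le\frac{c^2+1}t\beta_\ell+\frac{c^\ell}{t^{\ell+1}}$$

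for $\ell<D$. Induction gives $\beta_D\le(c^2+2)^Dt^{-D}\le\lambda/r$. $\square$

The *net* of a cell $\Delta\in\mathcal P_S$ consists of the first $p$ points of $T_D$ in $\Delta$. If there are fewer, it consists of all of them and the cell is called *short*. By (3) and Lemma 4(a), the short cells have expected total measure at most

$$\lambda p/Q\le1/q.\tag{5}$$

### 4.3 Partitions of the weight space

Draw $K$ further points $x_1,\dots,x_K$, to be used for all supports. Fix a support $S$. For $1\le i\le d$, let $\Gamma_i$ consist of the flats $\pi(I)$, where $I$ is a set of $i$ points from the net of one of the cells $\Delta_S(x_1),\dots,\Delta_S(x_K)$. Thus $|\Gamma_i|\le Kp^i$.

We build a tree of depth $D'$. A node of depth $\ell$ is a sequence $(P_1,O_1),\dots,(P_\ell,O_\ell)$, where $P_j$ is a nonzero polynomial on $R^d$ and $O_j$ is one of its components. The node *contains* the vectors that lie in every $O_j$. A flat is *live* for the node if it meets each $O_j$. The root is the empty sequence.

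To expand a node, do the following for each $i$. Apply *CUT* to $m_0$ live flats of $\Gamma_i$ chosen at random, or to all of them if there are fewer. Repeat until each component meets at most a fraction $ct^{-i}$ of the live flats of $\Gamma_i$. Then let $P_{\ell+1}$ be the product of the $d$ polynomials obtained, and create one child for each of its components.

The nodes of depth $D'$ are the *regions* of $S$. Every $a\in R^d$ outside the zero sets of the finitely many polynomials used is contained in a region.

Put

$$\Lambda=\sum_{i=1}^dKp^i(ct^{-i})^{D'}\le\lambda K\sum_{i=1}^d(p/s)^i=\tilde O(q).$$

A cell of $\mathcal P_S$ is *cheap* for a region if at most $\Lambda$ subsets $I$ of its net, with $1\le|I|\le d$, have $\pi(I)$ live.

**Lemma 5.** *There are $\tilde O(s^d)$ regions, and they can be computed from the $K$ nets in expected time $\tilde O(qs^d)$. With probability at least $1-1/q$, for every region of $S$, the cells that are not cheap have total measure at most $1/q$.*

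**Proof.** By (F1) there are at most $(ct^d)^\ell$ nodes of depth $\ell$. A component of a product lies inside a component of each factor. Hence at most $Kp^i(ct^{-i})^\ell$ flats of $\Gamma_i$ are live at any node of depth $\ell$. By Lemma 3, each polynomial requires at most two attempts on average. An attempt takes time linear in the number of live flats. The expected time is therefore of order at most

$$\sum_{\ell\le D'}(ct^d)^\ell\Big(1+\sum_{i=1}^dKp^i(ct^{-i})^\ell\Big)=\tilde O(Ks^d).$$

The same count shows that the cells $\Delta_S(x_1),\dots,\Delta_S(x_K)$ are cheap for every region.

We extend this to most cells by sample compression [19]. Condition on $T_0,\dots,T_D$. A region is determined by a code that gives, at each depth, the inputs to the accepted calls of *CUT* and the index of a component. Each input flat is named by an index $k\le K$ and at most $d$ positions in the net of $\Delta_S(x_k)$. There are $\exp(O(\log q\log K))$ codes, and each mentions $O(\log q)\le K/2$ indices $k$.

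Fix a code and the points $x_k$ that it mentions. This fixes the sequence of components it describes, if any, and hence the cheap cells. Suppose the other cells have measure greater than $1/q$. The remaining points $x_k$ are independent, so they all fall in cheap cells with probability at most $e^{-K/(2q)}$. For large $C_2$, the sum of these probabilities over all codes is at most $1/q$. $\square$

### 4.4 The dictionary

Let $U=((P_1,O_1),\dots,(P_{D'},O_{D'}))$ be a region of $S$, and let $\Delta\in\mathcal P_S$. We define a list $\mathcal C(U,\Delta)$ of *candidates*. It always contains the constants $0$ and $\pm1$.

If $\Delta$ is cheap, consider each subset $I$ of its net with $|I|\le d$ and $\pi(I)$ live, including the empty set. Form the family of polynomials in $a$ consisting of $P_1,\dots,P_{D'}$ and $\phi_a(x)$ for $x\in I$. Cylindrical algebraic decomposition [6] lists $(\log q)^{O(1)}$ vectors, in as many steps, that meet every connected component of every set defined by prescribing the signs of this family. For each listed vector $a'$, add the four functions $\pm\sigma(\pm\phi_{a'})$ to the candidates.

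**Lemma 6.** *The list $\mathcal C(U,\Delta)$ has length $\tilde O(q)$, and can be computed from $U$ and the net in time $\tilde O(q^2)$. Suppose that $\Delta$ is cheap and $U$ contains a vector $a\in\Omega_h$. Then some candidate $\sigma(\pm\phi_{a'})$ agrees with $h$ on all but at most $d$ points of the net.*

**Proof.** If $\pi(I)$ is live, so is $\pi(I')$ for every $I'\subseteq I$. We can therefore generate these sets by adding one net point at a time, stopping if more than $\Lambda$ nonempty ones appear. This takes $O(\Lambda p(D'+1))=\tilde O(q^2)$ steps, and proves the first assertion.

For the second, consider the vectors $b$ contained in $U$ such that $\phi_b(x)\phi_a(x)\ge0$ at every net point $x$. One of them is $a$. Choose one for which the set $I$ of net points with $\phi_b(x)=0$ is largest. Since $b\in\pi(I)$, we have $|I|\le d$ and $\pi(I)$ is live.

Take the set on which the family of polynomials for $I$ has the same signs as at $b$, and let $Y$ be its connected component containing $b$. Then $Y$ lies in $\pi(I)$ and in every $O_j$, and it contains a listed vector $a'$. Join $b$ to $a'$ by a semialgebraic path in $Y$. If the form belonging to a net point outside $I$ vanished somewhere on the path, the first such vector would contradict the choice of $b$. Hence $\phi_{a'}$ and $\phi_a$ have the same sign at all net points outside $I$. $\square$

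Let $\mathcal G_{S,U}$ consist of the functions that agree on each cell $\Delta\in\mathcal P_S$ with some member of $\mathcal C(U,\Delta)$, and vanish outside the cells. The choices in different cells are unrelated. Let $\mathcal G$ be the union of the sets $\mathcal G_{S,U}$ over all $\tilde O(W)$ pairs $(S,U)$. It is finite and closed under negation.

**Lemma 7.** *For every fixed threshold unit $h$,*

$$\mathbf E\min_{g\in\mathcal G}\|g-h\|_{L_1(\mu)}\le4/q .$$

**Proof.** Let $S$ be a support containing the inputs of $h$. Since $\Omega_h$ is open and nonempty, it is not covered by finitely many zero sets of nonzero polynomials. So some region $U$ of $S$ contains a vector of $\Omega_h$.

Define $g\in\mathcal G_{S,U}$ as follows. On cells that are short or not cheap, use $0$. By (5) and Lemma 5, these cells have expected total measure at most $3/q$. On each remaining cell, use the value of $h$ if $h$ is constant there, and otherwise use the candidate given by Lemma 6.

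For a cell $\Delta$ that is not short, let $e(\Delta)$ be the supremum of $\mu(h'\ne h\mid\Delta)$ over all halfspaces $h'$ on $S$ that disagree with $h$ on at most $d$ net points. This quantity does not depend on $U$. Given the partition and the event that $\Delta$ is not short, the net is an independent sample from $\mu$ conditioned on $\Delta$. Split it into $d+1$ nearly equal parts. Each such $h'$ agrees with $h$ on one whole part. The $\epsilon$-net theorem [14], applied to each part, bounds the conditional expectation of $e(\Delta)$ by $O((\log p)/p)$. For large $C_1$ this is at most $1/(\lambda s)$.

By Lemma 4(c), the remaining cells therefore contribute expected error at most $(\lambda/r)\cdot1/(\lambda s)=1/q$. $\square$

## 5 Loading Algorithm and Computational Complexity

Building the partitions for all supports would be too slow. They are determined by $T_0,\dots,T_{D-1}$, however, so we can compute just the cells we need. The subroutine *LOCATE* does this for one point and all supports at once.

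**Lemma 8 (*LOCATE*).** *Let $x$ be a fresh random point and $T$ a fresh list of $M_D$ points. The lists $T_D\cap\Delta_S(x)$ and $T\cap\Delta_S(x)$ can be computed for all supports $S$ in total expected time $\tilde O(q^3W)$.*

**Proof.** For every $J$ and $\ell\le D$ we compute $T_\ell(J)=T_\ell\cap\Delta_{J,\ell}(x)$, keeping the original order. For empty $J$ this is $T_\ell$. Suppose the lists for $J^-$ are known, and take $\ell=0,\dots,D$ in turn.

By conditions 1–3, a point of $T_\ell(J^-)$ belongs to $T_\ell(J)$ exactly when, for each $i<\ell$, it lies in the same component of $P_{\Delta_{J,i}(x)}$ as $x$. That polynomial is determined by the first $m_0$ points of $T_i(J)$, which we have already found. The work for $J$ is thus $\tilde O(1+\sum_\ell|T_\ell(J^-)|)$.

Let $J$ have length $j$. The cell $\Delta_{J^-,\ell}(x)$ is independent of $T_\ell$, so Lemma 4(b) gives

$$\mathbf E|T_\ell(J^-)|\le M_\ell\,\lambda t^{-(j-1)\ell}=\lambda Qt^{(d-j+1)\ell}=\tilde O(q^3r^{d-j}).$$

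There are at most $n^j$ sequences of length $j$. Summing over $j$ and using (1) gives the bound. The list $T$ is filtered in the same way as $T_D$. $\square$

Drawing $T_0,\dots,T_D$ costs $\tilde O(nq^2r^d)$, which is $\tilde O(q^3W)$ by (1). Next, $K$ calls of *LOCATE* give the nets needed in Section 4.3. By Lemma 5, the regions of all supports can therefore be prepared in expected time $\tilde O(q^4W)$.

The subroutine *SELECT* in Figure 1 performs a greedy step. A member of $\mathcal G$ is *tabulated* if we have stored the tree of its partition and its candidate in each cell. It can then be evaluated in $O(\log q)$ steps.

> ***SELECT*$(F)$**
>
> 1. Put $\psi(x,y)=y-F(x)$. Draw a fresh list $T$ of $M_D$ labelled points.
> 2. For each pair $(S,U)$, let $g_{S,U}\in\mathcal G_{S,U}$ use in each cell $\Delta$ the first candidate $g$ maximizing $\sum_{(x,y)\in T,\ x\in\Delta}\psi(x,y)g(x)$. These functions are defined here, but not tabulated.
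> 3. Draw $K'=\Theta(q^2\log(nq))$ fresh labelled points. Use *LOCATE* to evaluate every $g_{S,U}$ at each of them.
> 4. Tabulate and return the $g_{S,U}$ for which $\psi g_{S,U}$ has the largest average over these $K'$ points.

Figure 1: Subroutine *SELECT*

**Lemma 9.** *Let $F$ be zero or a convex combination of at most $q$ tabulated members of $\mathcal G$. Conditionally on everything preceding the call, SELECT returns $g\in\mathcal G$ with*

$$\mathbf E\langle\psi,g\rangle\ge\max_{g'\in\mathcal G}\langle\psi,g'\rangle-3/q .$$

*Its expected running time, taken over all the randomness, is $\tilde O(q^5W\log(2n))$.*

**Proof.** Let the maximum be attained in $\mathcal G_{S,U}$. For a cell $\Delta\in\mathcal P_S$, let $Z_\Delta$ be the largest absolute deviation of the average of $\psi g'1_\Delta$ over $T$ from its expectation, as $g'$ ranges over $\mathcal C(U,\Delta)$. We have $|\psi|\le2$ and $\log|\mathcal C(U,\Delta)|=O(\log q)$. Symmetrization and Massart's finite class lemma give

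$$\mathbf EZ_\Delta=O\!\left(\frac{\mathbf E\sqrt{|T\cap\Delta|\log q}}{M_D}\right)=O\!\left(\sqrt{\frac{\mu(\Delta)\log q}{M_D}}\right).$$

The value $\langle\psi,g_{S,U}\rangle$ is within $2\sum_\Delta Z_\Delta$ of the maximum. By the Cauchy–Schwarz inequality and Lemma 4(a), the expectation of this error is $O(\sqrt{\lambda(\log q)/Q})$. For large $C_3$ it is at most $1/q$.

Given $T$, step 4 compares $(nq)^{O(1)}$ fixed functions. For a suitable constant in $K'$, Hoeffding's inequality bounds the expected largest deviation of their averages by $1/q$. Step 4 therefore loses at most a further $2/q$.

For the running time, consider one point $x$ in step 3. *LOCATE* costs $\tilde O(q^3W)$ and supplies, for every $S$, the net of $\Delta_S(x)$ and the points of $T$ in that cell. By Lemma 4(b), the expected number of the latter is at most $\lambda Q=\tilde O(q^2)$. By Lemma 6, listing and comparing the candidates takes expected time $\tilde O(q^3)$ for each of the $\tilde O(W)$ pairs $(S,U)$. Step 3 thus costs $\tilde O(K'q^3W)$.

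Drawing $T$ and evaluating $F$ on it costs $\tilde O((n+q)M_D)=\tilde O(q^3W)$. In step 4 we build the partitions only for the prefixes of the chosen support, by passing the sample points down their trees. We then compare the candidates in each of the $\tilde O(r^d)$ cells. This costs $\tilde O(q^2r^d+qM_D)=\tilde O(q^3W)$. $\square$

## 6 Main Results

**Proof. (Theorem 1)** One *trial* consists of three stages.

1. Draw $T_0,\dots,T_D$ and prepare the regions.
2. Run $q$ steps of the scheme in Lemma 1, with $g_j=\textit{SELECT}(F_{j-1})$.
3. Draw one uniform $u\in[0,1]^n$ and return the function $h(x)=F_q(x+\xi u)$ on $\mathbb R^n$.

The output has the required form. By Section 5, a trial takes expected time $\tilde O(q^6W\log(2n))$. It uses $\tilde O(q^3(r^d+\log n))$ observations.

Fix $f=\sum_iw_ih_i\in\mathcal N_1$, and form $f'$ by replacing each $h_i$ with its closest member of $\mathcal G$. Since $\mathcal G$ is closed under negation, $f'\in\mathrm{co}(\mathcal G)$. By Lemma 7,

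$$\mathbf E\mathcal L(f')\le\mathcal L(f)+4\,\mathbf E\|f-f'\|_{L_1(\mu)}\le\mathcal L(f)+16/q .$$

Apply Lemma 1 conditionally on the first stage, with $\eta=3/q$. This gives $\mathbf E\mathcal L(F_q)\le\mathcal L(f)+38/q$. The average of $\mathcal L(h)$ over $u$ equals $\mathcal L(F_q)$. Taking the infimum over $f$, we obtain

$$\mathbf E\mathcal L(h)\le opt+38/q .$$

Now $\mathcal L(h)\ge0$, $opt\le1$ and $q\ge41$. By Markov's inequality,

$$\Pr\big(\mathcal L(h)\le opt+39/q\big)\ge\frac{1/q}{opt+39/q}\ge\frac1{2q}.$$

A batch of $4q$ independent trials therefore contains such a hypothesis with probability at least $1-e^{-2}>3/4$. Abandon a batch if it exceeds four times the bound on its expected running time. It still succeeds with probability at least $1/2$.

Run $\lceil\log_2(2/\delta)\rceil$ batches, and return the hypothesis with least empirical loss on $O(q^2\log(q/\delta))$ fresh observations. If all batches were abandoned, return $0$. With probability at least $1-\delta$, some batch succeeds and all empirical losses are accurate to within $1/q$. The returned hypothesis then has loss at most $opt+41/q\le opt+\epsilon$.

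The total time is $\tilde O(q^7W\log(2n)\log^2(2/\delta))$, and the number of observations is $\tilde O(q^4(r^d+\log n)\log(2/\delta))$. The hidden factors are at most $C\lambda^\kappa(\log q)^C$ for an integer $\kappa\ge1$ that does not depend on $t$. Choose $t=(c^2+2)^{2\kappa}$. By (2), $\lambda^\kappa=O(\sqrt q)$, so the hidden factors are $O(q)$. Since $r=\min\{q,\sqrt{nq}\}$, both bounds follow. $\square$

**Proof. (Theorem 2)** Put $H=\lfloor1/(20d\epsilon)\rfloor$. Let $\omega$ range over the $N=\binom ndH^d$ vectors with exactly $d$ nonzero entries, each in $\{1,\dots,H\}$. Let $x$ be uniform on $[0,1]^n$. The functions $\chi_\omega(x)=\cos(2\pi\,\omega\cdot x)$ are orthogonal and have squared norm $1/2$. Let $A_\omega$ be the distribution with labels $y=\pm1$ and $\mathbf E[y\mid x]=\chi_\omega(x)$. Let $A_0$ have independent unbiased labels.

As a function of $\omega\cdot x$, the function $\chi_\omega$ has total variation at most $4dH$. With $V=4dH+1\le1/(4\epsilon)$, it follows that $\chi_\omega/V$ is a uniform limit of members of $\mathcal N_1$. Under $A_\omega$ we therefore have

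$$opt\le1-\frac1V+\frac1{2V^2}\le1-2\epsilon .$$

A successful hypothesis $h$ has loss at most $1-\epsilon$, so $2\langle h,\chi_\omega\rangle\ge\epsilon+\|h\|^2$. Hence $h\ne0$ and $\langle h,\chi_\omega\rangle\ge\sqrt\epsilon\,\|h\|$. By Bessel's inequality, a given $h$ succeeds for at most $1/(2\epsilon)$ values of $\omega$.

For a query $\theta$, the expectations under $A_\omega$ and $A_0$ differ by $\langle\theta',\chi_\omega\rangle$, where $\theta'(x)=(\theta(x,1)-\theta(x,-1))/2$. By Bessel's inequality again, the magnitude of this difference exceeds $\tau$ for at most $1/(2\tau^2)$ values of $\omega$.

Let the oracle answer according to $A_0$ whenever the tolerance permits. For each choice of its random bits, the algorithm then succeeds for at most $m/(2\tau^2)+1/(2\epsilon)$ values of $\omega$. This number must be at least $N/2$. $\square$

## 7 Discussion and Open Problems

In Theorem 1, the cost of choosing a unit's inputs and the cost of choosing its weights do not multiply. By Theorem 2 with $n=d$, a statistical query learner already has complexity about $q^{d/2}$ on a single known support. Running one separately on each support would cost $n^dq^{d/2}$. Apart from the factor $q^8$ and logarithms, Theorem 1 saves a further factor of $\min\{n,q\}^{d/2}$.

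For $q\ge n$, the exponents in Theorems 1 and 2 agree up to an additive constant. Theorem 2 concerns only statistical query learners, so it does not exclude faster algorithms of other kinds. For $q\le n$, we do not know whether the term $n^d$ can be reduced by a polynomial factor when the inputs and weights are arbitrary real numbers.

We have not optimized the exponent $8$, and the constants arising from quantifier elimination grow very quickly with $d$. It remains open whether our running time can be achieved with a hypothesis in $\mathcal N_B$, or with a sample as small as that of [18].

## 8 Appendix

### 8.1 Computing with perturbed inputs

We first check that probabilistic arguments apply to the perturbed points. Let $P$ be a nonzero polynomial over $R$, and regard $P(x+\xi u)$ as a polynomial in the real variables $(x,u)$. Its coefficients span a finite dimensional ordered real vector space, and every such space is ordered lexicographically in a suitable basis. The sign of $P(x+\xi u)$ is therefore the first nonzero sign in a list of real polynomials in $(x,u)$, whose length and degrees are bounded in terms of the degree of $P$ and its number of variables.

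Consequently, the sets used in Lemmas 3 and 7 belong to real semialgebraic families of bounded complexity, to which the sampling theorems apply. Also, for fixed $x$ the polynomial $P(x+\xi u)$ is nonzero in $u$, so it vanishes for a null set of $u$.

We next describe the computation. Call an object or test *elementary* if it is defined by a first order formula over ordered fields, of length bounded in terms of $d$ and $t$, whose parameters are coordinates of boundedly many points. We store an elementary object as its formula together with its parameters.

By quantifier elimination [6], an elementary test is a Boolean combination of sign tests of fixed integer polynomials in the parameters. Substituting $x+\xi u$ turns each of them into a real polynomial in $\xi$ of bounded degree. Its sign is that of its lowest order nonzero coefficient. An elementary test thus takes $O(1)$ real operations.

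The components of a semialgebraic set of bounded complexity are uniformly definable from its parameters, and nonempty semialgebraic families admit definable choices. Both follow from cylindrical decomposition [6]. The condition on the polynomial in (F2) is therefore first order for at most $m_0$ flats, and we take *CUT* to be a definable choice. Its outputs, their products of at most $d$ factors, and the components of these are all elementary. So are the tests of whether a component contains a point or meets a flat $\pi(I)$. Every call of *CUT* receives sample points or flats defined by sample points, so the formulas do not grow with the depth.

Finally, the cylindrical decomposition in Section 4.4 starts from $O(\log q)$ elementary polynomials in $d$ variables. Each projection polynomial depends on boundedly many of them. Each listed vector is specified by roots of boundedly many projection polynomials, and is therefore elementary. The decomposition takes $(\log q)^{O(1)}$ elementary tests, and each resulting candidate can be evaluated at a point in $O(1)$ steps.
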